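# A Short Proof of the Rate-Optimality of Parametric Self-adjusting Control for Multi-Product Pricing with Finite Resource Capacity

Claude

*Autonomous unpublished manuscript*

We revisit the main theorem of Chen, Jasin and Duenyas (2021): in network revenue management with a general parametric demand model and a continuum of prices, their Parametric Self-adjusting Control has regret $O(\sqrt{k})$, where $k$ is the size of the problem. We give a short, self-contained proof for the same control under the same assumptions. The proof bounds the revenue loss by a single quadratic function of the demand rate, for which the pricing rule satisfies an exact telescoping identity. It uses no dual variables, maximal inequalities or exponential tail bounds.

*Key words:* network revenue management, demand learning, self-adjusting control, potential function, regret analysis

## 1. Introduction

A seller has a finite season in which to sell $n$ products made from $m$ non-replenishable resources. Demand depends on prices through a parametric model whose parameters must be estimated from sales. Suppose the seller experiments briefly, estimates once, and afterwards only adjusts prices to keep sales on schedule. How much revenue is lost?

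In network revenue management (NRM), this loss is called *regret* and is studied as the season and the capacities are both multiplied by $k$. No control can guarantee an order below $\sqrt{k}$ (Broder and Rusmevichientong 2012). Theorem 1 of Chen et al. (2021) shows that a control of the kind just described, *Parametric Self-adjusting Control* (PSC), attains this order. The difficulty is that $\sqrt{k}$ periods of experimentation leave an estimation error $\epsilon$ of order $k^{-1/4}$. One must show that this error costs $k\epsilon^2$ and not $k\epsilon$, although the revenue gradient need not vanish when capacity binds.

The original proof has three parts. Estimation is handled by a general tail inequality for maximum likelihood (Borovkov 1999, Theorem 36.3). Stability of the deterministic problem is derived from a perturbation result of Chen et al. (2019) and an analysis of dual solutions. The regret bound then follows by adapting the proof of the main theorem of Chen et al. (2019). An argument of this type is written out, for a second heuristic, in Section EC.4 of Chen et al. (2021). It estimates a first-order loss, a second-order loss and a stopping time separately, the last by Doob's inequality.

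One stream of related work obtains similar rates with other controls. Ferreira et al. (2018) and Ao et al. (2026) treat linear demand with continuous prices, the former with an extra logarithmic factor. Miao and Wang (2024, 2025) treat nonparametric demand, also with logarithmic factors. These results do not imply the theorem for PSC, and we know of no other proof of it.

A second stream assumes that demand is known, and we borrow two ideas from it. The self-adjusting rule is due to Jasin (2014), and its recursion is that of remaining inventory divided by remaining time (see also Wang and Wang 2022). Telescoping a function of remaining time and inventory is the method of Vera et al. (2021), Jiang et al. (2022) and Bray (2024), who use the value of a benchmark problem. We telescope an artificial quadratic instead, which we are free to make as steep as we need.

**Our contributions.** We replace all three parts of the original proof (see Table 1).

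1. We choose one quadratic that bounds both the loss while PSC operates normally and the worst possible loss once its target has drifted too far. A single identity for this quadratic replaces the three separate estimates above. This is the main simplification.
2. The identity needs only a mean-square bound on the estimator and a primal stability bound. We prove both directly. Beyond calculus and elementary convexity and probability, the only result we quote is Pinsker's inequality.

The second result of Chen et al. (2021), on a different heuristic for well-separated demand, is not treated here.

**Table 1** Ingredients of the two proofs

| Task | Chen et al. (2021) | This paper |
|---|---|---|
| Estimation error | Borovkov's tail inequality | Pinsker's inequality and a binomial variance |
| Stability of the optimum | Proposition 1 of Chen et al. (2019), KKT conditions, Farkas' lemma | Two primal optimality inequalities |
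| Regret of exploitation | Adaptation of the analysis in Chen et al. (2019) | One telescoping identity |

## 2. Problem Formulation

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $'$ for transposition, $\mathbf{e}$ for the vector of ones, and $\preceq$ for the componentwise order. $\mathsf{Ball}(x,\delta)$ is the closed ball with center $x$ and radius $\delta$.

**The model.** The model and assumptions are those of Chen et al. (2021). There are $T$ periods, and the initial capacity is $C\in\mathbb{R}^m_+$. A unit of product $j$ consumes the column $A_j$ of a matrix $A\in\mathbb{R}_+^{m\times n}$. In period $t$ the seller posts a price vector $p_t$ from a compact box $\mathcal{P}\subset\mathbb{R}^n$, except that products may be turned off. At most one unit is sold, so the demand $D_t$ is zero or a coordinate vector.

Given the past, $D_t$ has mean $\lambda(p_t;\theta^*)$, where $\theta^*$ is an unknown element of a compact set $\Theta\subset\mathbb{R}^q$. For every $\theta\in\Theta$, the set $\Lambda_\theta:=\lambda(\mathcal{P};\theta)$ is a convex subset of the simplex $\{x\succeq0:\mathbf{e}'x\le1\}$.

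**Parametric family assumptions.** The following hold for all $p\in\mathcal{P}$ and $\theta\in\Theta$, with fixed positive constants $\omega,\bar r,\underline v,\bar v$.

**A1.** The map $\lambda(\cdot;\theta):\mathcal{P}\to\Lambda_\theta$ is a $\mathsf{C}^2$ bijection. Its inverse $p(\cdot;\theta)$ is $\mathsf{C}^2$ and $\omega$-Lipschitz. The map $\lambda(p;\cdot)$ is $\mathsf{C}^1$.

**A2.** Let $J(p;\theta)$ be the matrix with $(i,j)$ entry $\partial\lambda_j(p;\theta)/\partial p_i$. The norm $\|\lambda(p;\theta)-\lambda(p;\theta^*)\|$ and the absolute value of each entry of $J(p;\theta)-J(p;\theta^*)$ are at most $\omega\|\theta-\theta^*\|$.

**A3.** On $\Lambda_\theta$, the revenue rate $r(x;\theta):=x'p(x;\theta)$ satisfies $|r|\le\bar r$, and its Hessian in $x$ has all eigenvalues in $[-\bar v,-\underline v]$.

**A4.** Each product has a turn-off price at which its demand is zero.

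**Maximum likelihood estimator and exploration prices.** The seller estimates $\theta^*$ by maximum likelihood (ML) from sales at fixed *exploration prices* $\tilde p^{(1)},\dots,\tilde p^{(\tilde q)}\in\mathcal{P}$. Let $\mathbb{P}^{\tilde p,\theta}$ be the joint law under $\theta$ of $\tilde q$ independent demands, one at each of these prices.

**A5.** (i) Distinct parameters give distinct laws $\mathbb{P}^{\tilde p,\theta}$. (ii) At the exploration prices, all purchase probabilities and the no-purchase probability are bounded away from zero, uniformly in $\theta$. (iii) The Fisher information $\mathbf{E}_\theta[-\nabla^2_\theta\log\mathbb{P}^{\tilde p,\theta}]$ is positive definite, uniformly in $\theta$.

**The deterministic formulation and performance metric.** The benchmark is the best revenue attainable when demand equals its mean. By concavity, a constant demand rate is optimal in that problem, namely
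$$\lambda^D(\theta):=\arg\max\{r(x;\theta):\ x\in\Lambda_\theta,\ Ax\preceq C/T\}.\tag{1}$$
Put $\lambda^*:=\lambda^D(\theta^*)$, $p^*:=p(\lambda^*;\theta^*)$ and $r^*:=r(\lambda^*;\theta^*)$. The value $Tr^*$ bounds the expected revenue of every admissible control (Besbes and Zeevi 2012), and regret is the shortfall from it.

**A6.** Problem (1) is feasible for every $\theta\in\Theta$, and $p^*$ is an interior point of $\mathcal{P}$.

**Asymptotic setting.** The $k$th problem has $N:=kT$ periods and capacity $kC$, so (1) does not depend on $k$. The capacity left after period $t$ is $C_t:=kC-A\sum_{s\le t}D_s$. The regret of a control $\pi$ is
$$\rho^\pi(k):=\mathbf{E}\sum_{t=1}^N(r^*-p_t'D_t),$$
where a turned-off product contributes no revenue. Constants may depend on the model and on $\theta^*$, but never on $k$ or on the tuning parameter $L$ below.

## 3. General Demand Function Family

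This section recalls the control, explains the idea of the analysis and states the results. The proofs are in the Appendix.

### 3.1. Parametric Self-adjusting Control (PSC)

---

**PSC** (Chen et al. 2021), with tuning parameter $L$

**Stage 1 (Exploration).** For $t=1,\dots,L$:

- If $C_{t-1}\succeq A_j$ for all $j$, post $\tilde p^{(i)}$ with $i=\lfloor(t-1)\tilde q/L\rfloor+1$.
- If not, turn off all products for the rest of the season.

After period $L$, let $\hat\theta$ be any maximizer of the likelihood over $\Theta$, and compute $\lambda^D(\hat\theta)$.

**Stage 2 (Exploitation).** For $t=L+1,\dots,N$, form the target rate
$$x_t:=\lambda^D(\hat\theta)-\sum_{s=L+1}^{t-1}\frac{D_s-\lambda(p_s;\hat\theta)}{N-s}.\tag{2}$$

- If $C_{t-1}\succeq A_j$ for all $j$ and $x_t\in\Lambda_{\hat\theta}$ (that is, $p(x_t;\hat\theta)\in\mathcal{P}$), post $p_t=p(x_t;\hat\theta)$.
- If not, turn off the products that cannot be supplied and keep the previous prices of the others.

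---

Why does the estimation error cost so little? Think of PSC as fixing a sales quota $(N-L)\lambda^D(\hat\theta)$. As long as it posts $p(x_t;\hat\theta)$, the target $x_t$ is exactly the unsold quota divided by the number $u_t$ of periods left, however wrong $\hat\theta$ may be. Hence $x_t$ is a weighted average of $D_t$ and $x_{t+1}$.

Now take a quadratic upper bound $Q$ on the one-period loss, and regard $u_tQ(x_t)$ as a budget for all future losses. Because of the averaging, the linear terms cancel in expectation when we pay for one period out of this budget. Only the squared estimation error and a term of order $1/u_t$ remain. If $Q$ is steep enough, then once the target drifts too far, the remaining budget pays for the rest of the season.

**Theorem 1.** (Rate-Optimality of PSC; Chen et al. 2021) *Under **A1**–**A6**, PSC with $L=\lceil\sqrt{kT}\rceil$ satisfies $\rho^{PSC}(k)\le M_1\sqrt{k}$ for every $k\ge1$, where $M_1$ does not depend on $k$.*

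The only statistical input is the following second-moment bound.

**Lemma 1.** (Mean-Square Error of the ML Estimator) *Under **A1** and **A5**, there is a constant $\eta$ with the following property. If $L\ge\tilde q$ and capacity suffices to complete Stage 1 on every sample path, then $\mathbf{E}\|\hat\theta-\theta^*\|^2\le\eta/L$.*

**Remark 1.** The proof of Theorem 1 uses the choice of $L$ and the likelihood only in its last lines. For any $\Theta$-valued estimator computed from Stage 1, and any $L\ge1$ up to a fixed fraction of $N$, inequality (EC.9) gives
$$\rho^{PSC}(k)=O\big(L+\log N+N\,\mathbf{E}\|\hat\theta-\theta^*\|^2\big).$$
The quadratic dependence on the error was discovered by Chen et al. (2019, 2021). The corresponding bound in Chen et al. (2021) also contains negative powers of the root-mean-square error, which do not arise here.

## 4. Closing Remarks

The rate-optimality of PSC rests on three facts. The estimator has mean-square error $O(1/L)$, the planned rate is suboptimal only to second order in that error, and the pricing rule tracks a quota exactly. The argument never identifies the binding resources, so degenerate and linearly dependent constraints need no separate treatment. Whether the same potential also shortens the analysis for well-separated demand is a natural next question.

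# Appendix

## EC.1. Proof of Lemma 1

*Proof.* We use the classical view of multinomial ML estimation as divergence minimization (see Birch 1964). For probability vectors $y$ and $z$ with all $z_j>0$, let $\mathrm{KL}(y,z):=\sum_jy_j\log(y_j/z_j)$. Then
$$\tfrac12\|y-z\|^2\le\mathrm{KL}(y,z)\le\sum_j\frac{(y_j-z_j)^2}{z_j}.\tag{EC.1}$$
The left side follows from Pinsker's inequality $\|y-z\|_1^2\le2\,\mathrm{KL}(y,z)$ (Tsybakov 2009, Lemma 2.5). The right side follows from $\log s\le s-1$.

**Step 1.** Label the outcomes of a period $0,1,\dots,n$, with $0$ meaning no purchase. Let $F_i(\theta)=(F_{ij}(\theta))_{j=0}^n$ be their distribution at price $\tilde p^{(i)}$, and stack the $F_i$ into one vector $F$. Its entries are positive by **A5**-ii.

Since $\sum_jF_{ij}\equiv1$, the Fisher information equals $\sum_{i,j}\nabla F_{ij}\nabla F_{ij}'/F_{ij}$. By **A5**-iii, the derivative of $F$ at $\theta^*$ is therefore injective. So the ratio $\|F(\theta)-F(\theta^*)\|/\|\theta-\theta^*\|$ is bounded away from zero for $\theta\neq\theta^*$ in an open neighborhood of $\theta^*$. On the compact remainder of $\Theta$, the ratio is continuous, and it is positive by **A5**-i. Hence, for some $\sigma>0$,
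$$\|F(\theta)-F(\theta^*)\|\ge\sigma\|\theta-\theta^*\|\quad\text{for all }\theta\in\Theta.\tag{EC.2}$$

**Step 2.** Price $\tilde p^{(i)}$ is used in a deterministic number $L_i\ge\lfloor L/\tilde q\rfloor\ge L/(2\tilde q)$ of periods. Let $f_i$ be the empirical distribution of the outcomes in those periods. Up to an additive term free of $\theta$, the negative log-likelihood is
$$G(\theta):=\sum_iL_i\,\mathrm{KL}(f_i,F_i(\theta)),$$
so $G(\hat\theta)\le G(\theta^*)$. By (EC.2), the triangle inequality through $f_i$, and the left side of (EC.1),
$$\frac{\sigma^2L}{2\tilde q}\|\hat\theta-\theta^*\|^2\le\sum_iL_i\|F_i(\hat\theta)-F_i(\theta^*)\|^2\le4G(\hat\theta)+4G(\theta^*)\le8G(\theta^*).$$
Each $L_if_{ij}$ is binomial with parameters $L_i$ and $F_{ij}(\theta^*)$. The right side of (EC.1) thus gives $\mathbf{E}\,G(\theta^*)\le\sum_{i,j}(1-F_{ij}(\theta^*))=n\tilde q$. Take $\eta=16n\tilde q^2/\sigma^2$. $\square$

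## EC.2. Proof of Theorem 1

*Proof.* Let $g:=\nabla_xr(\lambda^*;\theta^*)$. We need one deterministic lemma, whose proof closes this section.

**Lemma EC.1.** *There are constants $\delta\in(0,1)$ and $\kappa>0$ such that the following hold for every $\theta\in\Theta$ with $\epsilon:=\|\theta-\theta^*\|\le\delta/\omega$.*

*a. Every $x\in\mathcal{B}:=\mathsf{Ball}(\lambda^*,\delta)$ satisfies $x\succeq\delta\mathbf{e}$ and $x\in\Lambda_\theta$.*

*b. The vector $d:=\lambda^D(\theta)-\lambda^*$ satisfies $\|d\|^2\le\kappa\epsilon^2$ and $-g'd\le\kappa\epsilon^2$.*

At most one unit is sold per period, so the loss $r^*-p_t'D_t$ never exceeds $b:=2\max_{p\in\mathcal{P}}\|p\|_\infty$. Finitely many values of $k$ can therefore be absorbed into $M_1$, and we may assume $\tilde q\le L\le\delta N$. Then $kC\succeq NA\lambda^*\succeq LA\mathbf{e}$. Hence $C_{t-1}\succeq A\mathbf{e}\succeq A_j$ for all $j$ and all $t\le L$, and Stage 1 is always completed.

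**Step 1 (The quadratic).** Define, on all of $\mathbb{R}^n$,
$$Q(x):=-g'(x-\lambda^*)+K\|x-\lambda^*\|^2,\qquad K:=\frac{\bar v}{2}+\frac{\|g\|}{\delta}+\frac{b}{\delta^2}.$$
Then
$$Q(x)\ge r^*-r(x;\theta^*)\ \text{ for }x\in\Lambda_{\theta^*},\qquad Q(x)\ge b\ \text{ for }x\notin\mathcal{B}.\tag{EC.3}$$
The first inequality is Taylor's theorem with **A3**. For the second, $s:=\|x-\lambda^*\|>\delta$ gives $Q(x)\ge-\|g\|s+\|g\|s^2/\delta+bs^2/\delta^2\ge b$.

In Steps 2 and 3 we condition on Stage 1, including $\hat\theta$, and write $\mathbf{E}_L$ for the conditional expectation. We also suppose in these two steps that $\epsilon:=\|\hat\theta-\theta^*\|\le\delta/\omega$.

**Step 2 (The quota).** Let $u_t:=N-t+1$, and let $\tau$ be the first $t>L$ at which $x_t\notin\mathcal{B}$ or $\delta u_t<L+1$. Then $\tau\le N$, and the event $\{t<\tau\}$ is determined before $D_t$ is drawn.

We claim that PSC posts $p_t=p(x_t;\hat\theta)$ whenever $L<t<\tau$. In any period in which it posts this price, $\lambda(p_t;\hat\theta)=x_t$, so (2) gives
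$$x_{t+1}-x_t=-\frac{D_t-x_t}{u_{t+1}},\qquad\text{equivalently}\qquad u_{t+1}x_{t+1}=u_tx_t-D_t.\tag{EC.4}$$
Let $L<t<\tau$ and assume the claim for the earlier periods. Summing (EC.4) over those periods and using $u_tx_t\succeq\delta u_t\mathbf{e}\succeq(L+1)\mathbf{e}$, we get
$$\sum_{s<t}D_s=\sum_{s\le L}D_s+(N-L)\lambda^D(\hat\theta)-u_tx_t\preceq N\lambda^D(\hat\theta)-\mathbf{e}.$$
Since $NA\lambda^D(\hat\theta)\preceq kC$, it follows that $C_{t-1}\succeq A\mathbf{e}\succeq A_j$ for all $j$. Also $x_t\in\mathcal{B}\subseteq\Lambda_{\hat\theta}$. Both tests in Stage 2 are passed, and the claim follows by induction.

**Step 3 (The identity).** For $L<t<\tau$, let $\lambda_t:=\lambda(p_t;\theta^*)$ be the true demand rate. The expansion
$$Q(y)=Q(x_t)+\nabla Q(x_t)'(y-x_t)+K\|y-x_t\|^2$$
is exact. Take it at $y=\lambda_t$, add $u_{t+1}$ times the same expansion at $y=x_{t+1}$, and use (EC.4):
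$$\begin{aligned}Q(\lambda_t)+u_{t+1}Q(x_{t+1})-u_tQ(x_t)={}&\nabla Q(x_t)'(\lambda_t-D_t)\\&+K\|\lambda_t-x_t\|^2+\frac{K\|D_t-x_t\|^2}{u_{t+1}}.\end{aligned}\tag{EC.5}$$
Given the past, the first term on the right has mean zero. By **A2**, $\|\lambda_t-x_t\|=\|\lambda(p_t;\theta^*)-\lambda(p_t;\hat\theta)\|\le\omega\epsilon$. Finally, $\|D_t-x_t\|^2\le2$ because both vectors lie in the simplex.

Sum (EC.5) over $L<t<\tau$ and take expectations. By Lemma EC.1(b), the initial term $u_{L+1}Q(x_{L+1})=(N-L)Q(\lambda^D(\hat\theta))$ is at most $(1+K)\kappa N\epsilon^2$. With $K_1:=(1+K)\kappa+K\omega^2$, we obtain
$$\mathbf{E}_L\Big[\sum_{t=L+1}^{\tau-1}Q(\lambda_t)+u_\tau Q(x_\tau)\Big]\le K_1N\epsilon^2+2K(1+\log N).\tag{EC.6}$$

We now compare the left side with the loss in Stage 2. For $L<t<\tau$, the expected loss in period $t$ given the past is $r^*-r(\lambda_t;\theta^*)\le Q(\lambda_t)$, by (EC.3). The total loss in periods $\tau,\dots,N$ is at most
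$$bu_\tau\le u_\tau Q(x_\tau)+K\delta(L+1).\tag{EC.7}$$
If $x_\tau\notin\mathcal{B}$, then (EC.7) follows from (EC.3). If $x_\tau\in\mathcal{B}$, it follows from $\delta u_\tau<L+1$ and $b-Q(x_\tau)\le b+\|g\|\delta\le K\delta^2$. Therefore
$$\mathbf{E}_L\sum_{t=L+1}^N(r^*-p_t'D_t)\le K_1N\epsilon^2+2K(1+\log N)+K\delta(L+1).\tag{EC.8}$$

**Step 4 (Conclusion).** Inequality (EC.8) also holds when $\epsilon>\delta/\omega$, because its left side is then at most $bN\le K\delta^2N\le K_1N\epsilon^2$. Averaging over Stage 1 and adding the loss in that stage gives
$$\rho^{PSC}(k)\le bL+K\delta(L+1)+2K(1+\log N)+K_1N\,\mathbf{E}\|\hat\theta-\theta^*\|^2.\tag{EC.9}$$
By Lemma 1, the last term is at most $K_1\eta N/L$. With $N=kT$ and $L=\lceil\sqrt{N}\rceil$, every term is $O(\sqrt{k})$. $\square$

**Proof of Lemma EC.1.** By **A1**, $\|p-\check p\|\le\omega\|\lambda(p;\theta)-\lambda(\check p;\theta)\|$ for all $p,\check p\in\mathcal{P}$. Hence $J(p;\theta)$ is invertible with $\|J(p;\theta)^{-1}\|\le\omega$ in the interior of $\mathcal{P}$, and by continuity on all of $\mathcal{P}$.

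*Proof of part (a).* By **A6** and the inverse function theorem, there is $\delta\in(0,1)$ with $\mathsf{Ball}(\lambda^*,2\delta)\subseteq\Lambda_{\theta^*}$. For $x\in\mathcal{B}$ we then have $\mathsf{Ball}(x,\delta)\subseteq\Lambda_{\theta^*}\subseteq\mathbb{R}^n_+$, so $x\succeq\delta\mathbf{e}$.

The second assertion is the usual cancellation property of convex sets (cf. Rådström 1952). Suppose $x\notin\Lambda_\theta$. Since $\Lambda_\theta$ is compact and convex, some unit vector $w$ satisfies $w'y<w'x$ for all $y\in\Lambda_\theta$. The point $x+\delta w\in\Lambda_{\theta^*}$ is then farther than $\delta$ from every point of $\Lambda_\theta$. But by **A2**, every point of $\Lambda_{\theta^*}$ is within $\omega\epsilon\le\delta$ of some point of $\Lambda_\theta$, a contradiction.

*Proof of part (b).* We first show that $g_\theta:=\nabla_xr(\lambda^*;\theta)$ is close to $g$. By part (a), $\lambda^*$ is interior to $\Lambda_\theta$. With $p_\theta:=p(\lambda^*;\theta)$, the product rule gives
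$$g_\theta=p_\theta+J(p_\theta;\theta)^{-1}\lambda^*,\qquad g=p^*+J(p^*;\theta^*)^{-1}\lambda^*.$$
Let $\beta$ be a Lipschitz constant of the $\mathsf{C}^1$ map $J(\cdot;\theta^*)$ on $\mathcal{P}$. By **A1** and **A2**,
$$\|p_\theta-p^*\|\le\omega\|\lambda^*-\lambda(p^*;\theta)\|\le\omega^2\epsilon,\qquad\|J(p_\theta;\theta)-J(p^*;\theta^*)\|\le(n\omega+\beta\omega^2)\epsilon.$$
Using $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$ and $\|\lambda^*\|\le1$, we conclude that $\|g_\theta-g\|\le\gamma\epsilon$, where $\gamma:=\omega^2(1+n\omega+\beta\omega^2)$.

The rest is a standard comparison of two optima (cf. Bonnans and Shapiro 2000). For small $s>0$, the point $\lambda^*+sd$ lies in $\Lambda_{\theta^*}$. It also satisfies the resource constraints, because it lies between $\lambda^*$ and $\lambda^D(\theta)$. Optimality of $\lambda^*$ thus gives $g'd\le0$. Conversely, $\lambda^*$ is feasible for (1) under $\theta$, so optimality of $\lambda^D(\theta)$ and **A3** give
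$$0\le r(\lambda^*+d;\theta)-r(\lambda^*;\theta)\le g_\theta'd-\frac{\underline v}{2}\|d\|^2.$$
Hence
$$\frac{\underline v}{2}\|d\|^2+(-g'd)\le(g_\theta-g)'d\le\gamma\epsilon\|d\|.$$
Both terms on the left are nonnegative. So $\|d\|\le2\gamma\epsilon/\underline v$, and then $-g'd\le2\gamma^2\epsilon^2/\underline v$. Take $\kappa:=\max\{4\gamma^2/\underline v^2,\ 2\gamma^2/\underline v\}$. $\square$
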